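# A Short Proof of the Equilibrium Theorems for Linear-Quadratic Time-Inconsistent Mean-Field Stackelberg Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moon and Yang constructed an open-loop equilibrium of the linear-quadratic time-inconsistent mean-field Stackelberg game, assuming that two systems of Riccati differential equations (RDEs) are solvable. We give a shorter proof. A spike of length $\epsilon$ in the leader's control moves the follower's backward equation by a relative amount $O(\sqrt\epsilon)$, which is too small to affect the equilibrium inequality. One quadratic expansion therefore handles both players, and the leader's forward adjoint process is not needed. The leader's condition turns out to be necessary as well as sufficient, and the leader's RDEs lose half of their unknowns. As in the original definition, the inequalities are imposed at the initial time, for almost every initial time. An example shows that they can fail at later times. We state explicitly the regularity that the original proof uses tacitly: uniformly positive control weights that are right continuous in mean at the diagonal, and bounded inverses in the RDEs.

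**Index Terms:** time inconsistency, equilibrium control, Stackelberg differential games, mean-field systems, spike variation.

## I. Introduction

A control problem is time consistent if a plan that is optimal today is still optimal when reconsidered tomorrow. This property is usually lost when the cost weights depend on the initial time, or when conditional expectations enter the cost nonlinearly. Following Strotz [2], one then looks for an equilibrium rather than an optimum. For linear-quadratic (LQ) problems, Hu, Jin and Zhou [3], [4] defined open-loop equilibria by spike variations and characterized them by a first-order condition. Yong [5] treated mean-field systems.

In a Stackelberg game, the leader announces a control and the follower responds. The response involves a backward stochastic differential equation (BSDE), so the leader controls a forward-backward system (FBSDE). The classical treatment [6] attaches an adjoint to each half of this system and decouples the result in dimension $2n$. Moon and Yang [1] carried this method over to the time-inconsistent mean-field game.

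The closest later work is that of Ni, Liu and Zhang [7] on deterministic games in discrete time. They obtain necessary and sufficient conditions from one forward and three backward equations. Closed-loop equilibria, a different notion, are studied for controlled FBSDEs in [8], [9] and for Stackelberg games in [10]. We know of no other proof of the theorems of [1].

### A. Problem Statement and Main Results

We reprove Theorems 1–3 and Corollary 1 of [1], keeping their numbering, under conditions (A1) and (A2) of Section II.

1. Proposition 1 is a test for equilibrium that allows the dynamics to depend weakly on future values of the control. It replaces both Appendix B of [1] and the results of [3]–[5] that [1] quotes for the follower.
2. If the follower's RDE is solvable, the test gives the follower's equilibrium (Theorem 1) and the leader's equilibrium condition (Theorem 2). The necessity of the latter was left open in [1].
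3. If the leader's RDEs are also solvable, the product rule verifies the leader's feedback (Theorem 3), and the Stackelberg equilibrium follows (Corollary 1). We use four $n\times n$ unknowns where [1] uses two $2n\times2n$ unknowns.

The model, the follower's response and the completion of the square come from [1]. Lemma 1 is the standard BSDE estimate [11], and comparing orders under spike variations is familiar from [12]. Our contribution is to use this estimate in place of the second adjoint equation.

Section II states the problem, Sections III and IV contain the proof, and Section V gives examples. Appendix A shows that our Riccati hypothesis follows from that of [1]. Appendix B removes a continuity hypothesis made in [1, Proposition 1], and is needed only for irregular controls of the leader.

*Notation.* Let $W$ be a scalar Brownian motion with augmented filtration $(\mathcal F_t)$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Controls belong to the space $L^2[t,T]$ of square-integrable progressive processes. (The conditional integrability used in [1] reduces to this by localizing on $\mathcal F_t$-events.) For a fixed initial time $t$, put

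$$
(\xi,\eta)=\mathbb E_t\int_t^T\xi^\top\eta\,ds,\qquad \|\xi\|^2=(\xi,\xi),\qquad \|\xi\|_\epsilon=\|\xi\,1_{[t,t+\epsilon]}\|.
$$

Limits as $\epsilon\downarrow0$ are almost sure, along the rationals. The letter $K$ denotes deterministic constants.

A bold letter stands for a pair of deterministic matrices, acting by

$$
\mathbf U\xi=U\xi+\bar U\,\mathbb E_t\xi,\qquad\text{and we write }\hat U=U+\bar U.
$$

An ordinary matrix is the case $\bar U=0$. The product $\mathbf U\mathbf V$ has plain part $UV$ and hatted part $\hat U\hat V$, so an identity between bold letters is a pair of matrix identities. If $dx=b\,ds+\sigma\,dW$, then $d\,\mathbb E_tx=\mathbb E_tb\,ds$, and hence

$$
d(\mathbf Ux)=\big((\partial_s\mathbf U)x+\mathbf Ub\big)ds+U\sigma\,dW.\tag{1}
$$

## II. Problem Statement

The leader chooses $u$ and the follower chooses $v$. The $\mathbb R^n$-valued state satisfies

$$
dx=(Ax+B_1u+B_2v)\,ds+(Cx+D_1u+D_2v)\,dW,\qquad x(t)=x_0,\tag{2}
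$$

where $x_0$ is square integrable and $\mathcal F_t$-measurable. The costs are

$$
\begin{aligned}
J_1(t,x_0;u,v)&=(\mathbf Q_1x,x)+(\mathbf R_1u,u)+\mathbb E_t[x(T)^\top\mathbf M_1x(T)],\\
J_2(t,x_0;u,v)&=(\mathbf Q_2x,x)+(\mathbf R_2v,v)+\mathbb E_t[x(T)^\top\mathbf M_2x(T)].
\end{aligned}\tag{3}
$$

The coefficients in (2) depend on $s$. The symmetric weights $\mathbf Q_i,\mathbf R_i$ depend on $(s,t)$, and $\mathbf M_i$ depends on $t$.

We say that $\xi$ has the *initial value* $\xi(t+)$ if $\xi(t+)$ is $\mathcal F_t$-measurable and

$$
\|\xi-\xi(t+)\|_\epsilon=o(\sqrt\epsilon).
$$

A continuous process with square-integrable supremum has $\xi(t+)=\xi(t)$, by dominated convergence. If $U,\bar U$ are bounded and $U,\bar U,\xi$ have initial values, then

$$
(\mathbf U\xi)(t+)=\hat U(t+)\,\xi(t+).\tag{4}
$$

Indeed, $\mathbb E_t$ contracts $\|\cdot\|_\epsilon$, and $U\xi-U(t+)\xi(t+)=U(\xi-\xi(t+))+(U-U(t+))\xi(t+)$.

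We assume the following throughout.

**(A1)** All data are deterministic, bounded and Borel. Moreover, $Q_i,\hat Q_i,M_i,\hat M_i\ge0$ and $R_i,\hat R_i\ge\kappa I$ for some $\kappa>0$.

**(A2)** For almost every $t$, the functions $R_i(\cdot,t)$ and $\bar R_i(\cdot,t)$ have the initial values $R_i(t,t)$ and $\bar R_i(t,t)$.

Splitting $\xi$ into $\xi-\mathbb E_t\xi$ and $\mathbb E_t\xi$ shows that $\mathbf Q_i$ and $\mathbf M_i$ are nonnegative and that $(\mathbf R_i\xi,\xi)\ge\kappa\|\xi\|^2$.

A *solution* of an RDE is continuous on $\{0\le t\le s\le T\}$ and absolutely continuous in $s$, and the inverse matrices occurring in the equation exist and are bounded.

The uniformity in (A1), condition (A2) and the boundedness of the inverses are automatic for continuous data. They are not listed in [1], but its limit (B.5), its final estimate and its closed-loop equations rely on them. Some condition like (A2) is unavoidable, because changing $R_i$ on the diagonal changes the feedback formulas but not the costs.

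Call $t<T$ *regular* if (A2) holds at $t$ and $t$ is a Lebesgue point of the coefficients in (2), of $\hat R_i(s,s)$, and of the functions $S^{-1}$ and $\Pi$ once these are introduced. Almost every $t$ is regular.

**Definition 1.** A control $u$ is an *equilibrium at $t$* for a functional $J$ if, for every $u'\in L^2[t,T]$,

$$
\liminf_{\epsilon\downarrow0}\frac{J(u^\epsilon)-J(u)}{\epsilon}\ge0,\qquad u^\epsilon=u+(u'-u)1_{[t,t+\epsilon)}.\tag{5}
$$

**Definition 2** ([1, Definition 2]). Measurable maps $\alpha_t$ and controls $u^*$, depending on the initial pair $(t,x_0)$, give a *time-consistent Stackelberg equilibrium* $(u^*,v^*)$ if:

1. for each $u\in L^2[0,T]$, almost every $t$ and all $x_0$, the control $\alpha_t[u,x_0]$ is an equilibrium at $t$ for $J_2(t,x_0;u,\cdot)$;
2. for almost every $t$ and all $x_0$, the control $u^*$ is an equilibrium at $t$ for $u\mapsto J_1(t,x_0;u,\alpha_t[u,x_0])$;
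3. $v^*=\alpha_t[u^*,x_0]$.

The spike is placed at the initial time, as in the definition and the proof in [1]. Section V discusses later times.

## III. Follower's Equilibrium Control

We begin with the test that serves both players. Fix $(t,x_0)$ and consider

$$
dx=(A_0x+B_0u+f[u])\,ds+(C_0x+D_0u+g[u])\,dW,\qquad x(t)=x_0.\tag{6}
$$

The coefficients are bounded, and $f,g$ map $L^2[t,T]$ into $L^2[t,T]$. Let $J(u)$ have the form (3), with weights $\mathbf Q,\mathbf R,\mathbf M$ as in (A1). Let $(y,z)$ solve the linear BSDE

$$
dy=-(A_0^\top y+C_0^\top z+\mathbf Qx)\,ds+z\,dW,\qquad y(T)=\mathbf Mx(T).\tag{7}
$$

**Proposition 1.** Suppose that, for small $\epsilon$, every change $\delta u$ supported in $[t,t+\epsilon]$ produces changes $\delta f,\delta g$ supported in the same interval, with

$$
\|\delta f\|+\|\delta g\|\le K\sqrt\epsilon\,\|\delta u\|.
$$

Then $u$ is an equilibrium at $t$ if and only if $\lambda=\mathbf Ru+B_0^\top y+D_0^\top z$ satisfies $\lambda(t+)=0$.

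*Proof.* Let $\delta u=u^\epsilon-u$. Expand the cost, and use Itô's formula for $y^\top\delta x$ to eliminate the terms linear in $\delta x$. This gives

$$
J(u^\epsilon)-J(u)=2(\lambda,\delta u)+2(y,\delta f)+2(z,\delta g)+J^0,
$$

where $J^0$ is the cost evaluated at $(\delta x,\delta u)$. By (A1) and the standard SDE estimate, $\kappa\|\delta u\|^2\le J^0\le K_0\|\delta u\|^2$ for a constant $K_0$. By hypothesis,

$$
|(y,\delta f)+(z,\delta g)|\le r_\epsilon\|\delta u\|,\qquad r_\epsilon=K\sqrt\epsilon\,(\|y\|_\epsilon+\|z\|_\epsilon).
$$

Since $y$ and $z$ are square integrable, $r_\epsilon=o(\sqrt\epsilon)$. Completing the square yields

$$
J(u^\epsilon)-J(u)\ge\kappa\|\delta u\|^2-2(\|\lambda\|_\epsilon+r_\epsilon)\|\delta u\|\ge-\frac{(\|\lambda\|_\epsilon+r_\epsilon)^2}{\kappa}.\tag{8}
$$

Thus $\lambda(t+)=0$ implies (5). Conversely, the choice $u'=u-\lambda/K_0$ gives

$$
K_0\big(J(u^\epsilon)-J(u)\big)\le-\|\lambda\|_\epsilon^2+2r_\epsilon\|\lambda\|_\epsilon\le2r_\epsilon^2-\tfrac12\|\lambda\|_\epsilon^2,
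$$

so (5) forces $\|\lambda\|_\epsilon^2=o(\epsilon)$. ∎

The hypothesis of Proposition 1 will come from the next estimate.

**Lemma 1.** Let $\mathbf a,\mathbf c,\mathbf k$ be bounded. For $u\in L^2[t,T]$, the BSDE

$$
dh=-(\mathbf ah+\mathbf cl+\mathbf ku)\,ds+l\,dW,\qquad h(T)=0,
$$

has a unique square-integrable solution, which depends linearly and continuously on $u$. If $u$ is supported in $[t,t+\epsilon]$ and $\epsilon$ is small, then $(h,l)$ is supported there too, and $\|h\|+\|l\|\le K\sqrt\epsilon\,\|u\|$.

*Proof.* Suppose that $dh=-\beta\,ds+l\,dW$ on an interval of length $\epsilon\le1$, and that $h$ vanishes at its right endpoint $\tau$. Then

$$
\int_s^\tau\beta\,dr=h(s)+\int_s^\tau l\,dW,
$$

and the two terms on the right are orthogonal under $\mathbb E_t$. By the Cauchy–Schwarz inequality, $\|h\|^2+\|l\|^2\le2\epsilon\|\beta\|^2$, with norms taken over the interval.

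Applied to differences, this makes the Picard map given by martingale representation a contraction on short intervals. The first claim follows by pasting these intervals. If $u$ vanishes after $t+\epsilon$, so does $(h,l)$, by uniqueness. Now apply the estimate on $[t,t+\epsilon]$, using $\|\beta\|^2\le K(\|h\|^2+\|l\|^2+\|u\|^2)$, and absorb the terms in $h$ and $l$. ∎

We now describe the response used in [1]. Given $\mathbf P(s,t)$, define the following functions of $s$, with all two-time quantities evaluated at $(s,s)$:

$$
S=\hat R_2+D_2^\top PD_2,\qquad \Theta=-S^{-1}(B_2^\top\hat P+D_2^\top PC),\qquad \Xi=-S^{-1}D_2^\top PD_1,
$$

$$
H=A+B_2\Theta,\qquad H_\sigma=C+D_2\Theta,\qquad F=B_1+B_2\Xi,\qquad F_\sigma=D_1+D_2\Xi,
$$

$$
\begin{bmatrix}G_1&G_2\\G_3&G_4\end{bmatrix}=\begin{bmatrix}B_2\\D_2\end{bmatrix}S^{-1}\begin{bmatrix}B_2^\top&D_2^\top\end{bmatrix}.
$$

The follower's RDE [1, (17)], where $\bar P$ is called $Z$, is

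$$
-\partial_s\mathbf P=\mathbf PH+A^\top\mathbf P+C^\top PH_\sigma+\mathbf Q_2,\qquad\mathbf P(T,t)=\mathbf M_2(t).\tag{9}
$$

With $\mathbf P=\mathbf P(s,t)$, put

$$
\mathbf a=A^\top-\mathbf PG_1-C^\top PG_3,\qquad\mathbf c=C^\top-\mathbf PG_2-C^\top PG_4,\qquad\mathbf k=\mathbf PF+C^\top PF_\sigma.
$$

The follower's response is given by the system

$$
\begin{cases}
dx=(Hx+Fu-G_1h-G_2l)\,ds+(H_\sigma x+F_\sigma u-G_3h-G_4l)\,dW,\\
dh=-(\mathbf ah+\mathbf cl+\mathbf ku)\,ds+l\,dW,\\
x(t)=x_0,\qquad h(T)=0,
\end{cases}\tag{10}
$$

together with

$$
\alpha_t[u,x_0]=v=\Theta x+\Xi u-S^{-1}(B_2^\top h+D_2^\top l).\tag{11}
$$

These are [1, (19) and (15)]. (In [1], $G_3$ is identified with $G_2^\top$, which presumes that $S$ is symmetric. We use the coefficient that substitution gives.) By Lemma 1, $\alpha_t$ is well defined and continuous. The first line of (10) is (2) with this $v$.

**Theorem 1.** Suppose that (9) has a solution. Then $\alpha_t[u,x_0]$ is an equilibrium for the follower at every regular $t$ at which $u$ and $l$ have initial values. For each $u\in L^2[0,T]$, this is the case for almost every $t$.

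*Proof.* Let $b$ and $\sigma$ be the drift and diffusion of $x$. By the definitions of $\mathbf a,\mathbf c,\mathbf k$,

$$
\mathbf ah+\mathbf cl+\mathbf ku=A^\top h+C^\top l+\mathbf P(b-Hx)+C^\top P(\sigma-H_\sigma x).
$$

Hence, by (1) and (9), the processes $p=\mathbf Px+h$ and $q=P\sigma+l$ satisfy

$$
dp=-(A^\top p+C^\top q+\mathbf Q_2x)\,ds+q\,dW,\qquad p(T)=\mathbf M_2x(T).
$$

Apply Proposition 1 to the control $v$. The terms $f=B_1u$ and $g=D_1u$ do not depend on $v$, and

$$
\lambda=\mathbf R_2v+B_2^\top(\mathbf Px+h)+D_2^\top(P\sigma+l).
$$

On the other hand, since $\sigma=Cx+D_1u+D_2v$, equation (11) says that

$$
0=\hat R_2(s,s)v+B_2^\top\big(\hat P(s,s)x+h\big)+D_2^\top\big(P(s,s)\sigma+l\big).
$$

The processes $x,h,u,l$ have initial values, and hence so do $v$ and $\sigma$. By (4), the last two right-hand sides have the same initial value. Thus $\lambda(t+)=0$. The final assertion is Lemma 3 in Appendix B. ∎

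## IV. Leader's Equilibrium Control

The leader's functional is $u\mapsto J_1(t,x_0;u,\alpha_t[u,x_0])$, with the constraint (10). Its only adjoint equation is

$$
dy=-(H^\top y+H_\sigma^\top z+\mathbf Q_1x)\,ds+z\,dW,\qquad y(T)=\mathbf M_1x(T).\tag{12}
$$

We write $y(s,t)$ and $z(s,t)$ when the initial time matters.

**Theorem 2.** Suppose that (9) has a solution. A control $u\in L^2[t,T]$ is an equilibrium for the leader at $t$ if and only if

$$
\big(\mathbf R_1u+F^\top y+F_\sigma^\top z\big)(t+)=0.\tag{13}
$$

If $t$ is regular, $u(t+)=u(t)$ and $z(t+)=z(t,t)$, then (13) is equivalent to

$$
\hat R_1(t,t)u(t)+F^\top(t)y(t,t)+F_\sigma^\top(t)z(t,t)=0.\tag{14}
$$

*Proof.* The first line of (10) has the form (6), with $f=-G_1h-G_2l$ and $g=-G_3h-G_4l$. Lemma 1, applied to $\delta u$, verifies the hypothesis of Proposition 1. This proves the first assertion, and the second follows from (4). ∎

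In [1, Theorem 2], $(y,z)$ is assumed continuous in both variables and $u$ is defined by (14) at each time. With continuity understood in conditional mean square, both initial-value requirements then hold at every regular $t$, so that theorem follows. If one assumes only unconditional mean-square continuity, as in [1, (B.5)], then (8) gives the corresponding conclusion: the negative part of the quotient in (5) tends to zero in $L^1$.

We turn to the feedback form. We look for $u=-\Pi x$, $y=\mathbf Yx$ and $h=\mathbf Nx$, where $\Pi$ depends on $s$ and $\mathbf Y,\mathbf N$ depend on $(s,t)$. The diffusion and drift of $x$ should then be $\boldsymbol\Sigma x$ and $\boldsymbol\Psi x$, where

$$
\begin{aligned}
\boldsymbol\Sigma&=(I+G_4N)^{-1}(H_\sigma-F_\sigma\Pi-G_3\mathbf N),\\
\boldsymbol\Psi&=H-F\Pi-G_1\mathbf N-G_2N\boldsymbol\Sigma.
\end{aligned}\tag{15}
$$

The leader's RDEs are the following, with $\Pi$ bounded and measurable:

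$$
\begin{cases}
-\partial_s\mathbf Y=\mathbf Y\boldsymbol\Psi+H^\top\mathbf Y+H_\sigma^\top Y\boldsymbol\Sigma+\mathbf Q_1,&\mathbf Y(T,t)=\mathbf M_1(t),\\
-\partial_s\mathbf N=\mathbf N\boldsymbol\Psi+\mathbf a\mathbf N+\mathbf cN\boldsymbol\Sigma-\mathbf k\Pi,&\mathbf N(T,t)=0,\\
\hat R_1\Pi=F^\top\hat Y+F_\sigma^\top Y\hat\Sigma&\text{on the diagonal }s=t.
\end{cases}\tag{16}
$$

By Lemma 2 in Appendix A, every solution of the $2n\times2n$ system in [1] yields a solution of (16) with the same feedback gain.

**Theorem 3.** Suppose that (9) and (16) have solutions. Then (10) with $u=-\Pi x$ has a unique solution, given by

$$
dx=\boldsymbol\Psi x\,ds+\boldsymbol\Sigma x\,dW,\quad x(t)=x_0,\qquad h=\mathbf Nx,\qquad l=N\boldsymbol\Sigma x.\tag{17}
$$

For every regular $t$, the control $u^*=-\Pi x$ is an equilibrium for the leader at $t$.

*Proof.* The SDE in (17) is solved by first solving the linear ODE for $\mathbb E_tx$. By (15), its drift and diffusion are those of (10). By (1), the second line of (16) says that $(h,l)$ solves the BSDE in (10). Likewise, the first line says that $(y,z)=(\mathbf Yx,Y\boldsymbol\Sigma x)$ solves (12). Therefore

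$$
\mathbf R_1u^*+F^\top y+F_\sigma^\top z=\big(-\mathbf R_1\Pi+F^\top\mathbf Y+F_\sigma^\top Y\boldsymbol\Sigma\big)x.
$$

At a regular $t$, each matrix factor has its diagonal value as its initial value. For the inverse in (15), this follows from $U^{-1}-U_0^{-1}=U^{-1}(U_0-U)U_0^{-1}$. By (4) and the third line of (16), the displayed process has initial value zero, so Theorem 2 applies.

For uniqueness, take any solution, with drift $b$ and diffusion $\sigma$. Put $\eta=h-\mathbf Nx$, $\zeta=l-N\sigma$, $b'=b-\boldsymbol\Psi x$ and $\sigma'=\sigma-\boldsymbol\Sigma x$. Then

$$
(I+G_4N)\sigma'=-G_3\eta-G_4\zeta,\qquad b'=-G_1\eta-G_2(\zeta+N\sigma'),
$$

$$
d\eta=-\big(\mathbf a\eta+\mathbf c(\zeta+N\sigma')+\mathbf Nb'\big)ds+\zeta\,dW,\qquad\eta(T)=0.
$$

This is a homogeneous linear BSDE for $(\eta,\zeta)$. By Lemma 1, $\eta=\zeta=0$, and (17) follows. ∎

**Corollary 1.** Assume (A1) and (A2). Suppose that (9) has a solution, and that either (16) or the leader's system of [1] has a solution. Then $u^*=-\Pi x$ and $v^*=\alpha_t[u^*,x_0]$ form a time-consistent Stackelberg equilibrium in the sense of Definition 2, with state process (17).

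*Proof.* By Lemma 2, (16) has a solution in either case. Theorems 1 and 3 give the first two requirements of Definition 2, and the third holds by construction. ∎

The uniqueness of the Riccati solutions, assumed in [1], was not used. Also, $u^*$ and $l=N\boldsymbol\Sigma x$ have initial values at every regular $t$. The two inequalities at $(u^*,v^*)$ therefore do not depend on Appendix B.

## V. Examples

One may ask for more than Definition 2: does the pair started at $t$ pass the tests at almost every later time $\tau$?

It does if $Q_2$ and $M_2$ are independent of the initial time and $\bar Q_2=\bar M_2=0$. In that case (9) gives $\bar P=0$ and $P(s,t)=P(s,s)$, so the equations in (10) do not involve $t$. By the uniqueness in Theorem 3, the restriction of the pair to $[\tau,T]$ is then the pair started at $(\tau,x(\tau))$. Case II below shows that the answer is negative in general.

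In both cases, take $dx=(u+v)\,ds$ with $n=1$ and deterministic $x_0$. Let $R_i=1$, $Q_i=0$ and $M_1=1$, and let all barred weights vanish.

**Case I: $M_2=1$.** With $r=1+T-s$, substitution shows that

$$
P=\frac1r,\qquad\Pi=Y=\frac1{r(r+\ln r)},\qquad N=-Y\ln r
$$

solve (9) and (16) for every $T$.

**Case II: $M_2(t)=1+t$.** Equation (9) has the solution $P(s,t)=(1+t)\psi(s)$, where

$$
\psi(s)=\Big(1+\int_s^T(1+r)\,dr\Big)^{-1}.
$$

The leader's system of [1] has a polynomial right-hand side here. By Picard iteration it has a unique solution for small $T$, so Corollary 1 applies. Let $x_0\ne0$. Then $x$ never vanishes, and $\Pi$ is continuous with $\Pi(T)=1$. Hence $u^*\not\equiv0$.

The follower's adjoint is the constant $p=(1+t)x(T)$. Thus $h=(1+t)\chi$, where $\chi=x(T)-\psi x$, and (11) gives

$$
v^*(\tau)+(1+\tau)x(T)=(\tau-t)\chi(\tau).
$$

By Proposition 1, $v^*$ passes the follower's test at $\tau$ exactly when this quantity vanishes. If it did so for almost every $\tau>t$, then $\chi\equiv0$ and $h\equiv0$. Since $\psi'=(1+s)\psi^2$, we would get

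$$
0=(\psi x)'=\psi(u^*-h)=\psi u^*,
$$

a contradiction. So the conclusion of [1] cannot be strengthened to all later times.

## VI. Conclusions

The follower's anticipation of a spike is of lower order than the spike itself. As a result, the equilibrium theorems of [1] follow from one BSDE estimate, one quadratic expansion and the product rule. The solvability of the RDEs remains a hypothesis, as it is in [1]. To obtain consistency at all later times in general, one would have to change the follower's response (11).

## Appendix A. Reduction of the Leader's RDEs

Let $e_1=[I\ \ 0]^\top$ and $e_2=[0\ \ I]^\top$. Put $\boldsymbol{\mathcal A}=\operatorname{diag}(H,\mathbf a^\top)$ and $\boldsymbol{\mathcal A}_\sigma=\operatorname{diag}(H_\sigma,\mathbf c^\top)$, where transposition acts on both parts of a pair. Also put

$$
\mathcal C=\begin{bmatrix}0&-G_1\\G_1^\top&0\end{bmatrix},\quad
\mathcal D=\begin{bmatrix}0&-G_2\\G_3^\top&0\end{bmatrix},\quad
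\mathcal C_\sigma=\begin{bmatrix}0&-G_3\\G_2^\top&0\end{bmatrix},\quad
\mathcal D_\sigma=\begin{bmatrix}0&-G_4\\G_4^\top&0\end{bmatrix}.
$$

The system of [1, Appendix C], whose unknowns $(\mathcal P,\mathcal Z)$ we call $(X,\bar X)$, reads

$$
\begin{aligned}
-\partial_s\mathbf X={}&\mathbf X\big(\boldsymbol{\mathcal A}-e_1F\Pi_0+\mathcal C\mathbf X+\mathcal D\mathbf L\big)+\boldsymbol{\mathcal A}^\top\mathbf X+\boldsymbol{\mathcal A}_\sigma^\top\mathbf L\\
&+e_1\mathbf Q_1e_1^\top-e_2\mathbf k\Pi_0,\qquad\qquad\mathbf X(T,t)=e_1\mathbf M_1e_1^\top.
\end{aligned}\tag{18}
$$

Here $\mathcal J=(I-X\mathcal D_\sigma)^{-1}X$, and

$$
\begin{aligned}
\mathbf L&=\mathcal J\big(\boldsymbol{\mathcal A}_\sigma-e_1F_\sigma\Pi_0+\mathcal C_\sigma\mathbf X\big),\\
\Pi_0&=\big(\hat R_1+F_\sigma^\top e_1^\top\mathcal Je_1F_\sigma\big)^{-1}\big(F^\top e_1^\top\hat X+F_\sigma^\top e_1^\top\mathcal J(\hat{\mathcal A}_\sigma+\mathcal C_\sigma\hat X)\big).
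\end{aligned}\tag{19}
$$

The last line is evaluated at $(s,s)$. The feedback gain in [1] is $\Pi_0e_1$.

**Lemma 2.** If $\mathbf X$ solves (18), then $\mathbf Xe_2=0$, and

$$
\mathbf Y=e_1^\top\mathbf Xe_1,\qquad\mathbf N=e_2^\top\mathbf Xe_1,\qquad\Pi=\Pi_0e_1
$$

solve (16).

*Proof.* Let $m(s)=\max_{t\le s}\big(|X(s,t)e_2|+|\hat X(s,t)e_2|\big)$. Multiply (19) and (18) on the right by $e_2$. Since $\boldsymbol{\mathcal A}$ and $\boldsymbol{\mathcal A}_\sigma$ are block diagonal, the quantities $\mathcal Je_2$, $\Pi_0e_2$, $\mathbf Le_2$ and $\partial_s\mathbf Xe_2$ are in turn bounded by $Km(s)$. Hence $m(s)\le K\int_s^Tm(r)\,dr$, and Gronwall's inequality gives $m=0$.

It follows that $I-X\mathcal D_\sigma$ is block triangular, with diagonal blocks $I$ and $I+NG_4$. Thus

$$
(I+G_4N)^{-1}=I-G_4(I+NG_4)^{-1}N
$$

exists and is bounded. Rewrite the first line of (19) as

$$
\mathbf L=X\big(\boldsymbol{\mathcal A}_\sigma-e_1F_\sigma\Pi_0+\mathcal C_\sigma\mathbf X+\mathcal D_\sigma\mathbf L\big),
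$$

and call the upper left block of the bracket $\boldsymbol\Sigma$. Then $\mathbf Le_1=(e_1Y+e_2N)\boldsymbol\Sigma$, so

$$
\boldsymbol\Sigma=H_\sigma-F_\sigma\Pi-G_3\mathbf N-G_4N\boldsymbol\Sigma,
$$

in agreement with (15). The upper left block of the bracket in (18) is then $\boldsymbol\Psi$, and the first block column of (18) gives the two differential equations in (16). Finally, (19) gives $\hat R_1\Pi_0=F^\top e_1^\top\hat X+F_\sigma^\top e_1^\top\hat L$ on the diagonal. Its first block is the last line of (16). ∎

## Appendix B. Initial Values for an Arbitrary Control

Part (a) below is a conditional Lebesgue theorem of a known type; compare [15]. The difficulty with diagonal values in part (b) is explained in [13], and related expansions appear in [14].

**Lemma 3.**

(a) If $\xi\in L^2[0,T]$, then $\xi(t+)=\xi(t)$ for almost every $t$.

(b) Suppose that (9) has a solution and $u\in L^2[0,T]$. For almost every $t$, the process $l$ in (10) has an initial value.

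*Proof.* (a) Let $f\ge0$ be integrable and vanish after $T$. Put $f^*(t)=\sup_\epsilon\epsilon^{-1}\mathbb E_t\int_t^{t+\epsilon}f\,ds$, with the supremum over dyadic $\epsilon$. We claim that, for $\gamma>0$,

$$
\gamma\int_0^T\mathbb P(f^*(t)>\gamma)\,dt\le\mathbb E\int_0^Tf\,ds.\tag{20}
$$

Fix $\delta=2^{-m}$. Let $\Omega_t$ be the event that $\mathbb E_t\int_t^{t+\nu\delta}f\,ds>\gamma\nu\delta$ for some integer $\nu\ge1$. For $\theta\in[0,\delta)$ and $t_j=\theta+j\delta$, set

$$
V_j=\mathbb E_{t_j}\Big[\int_{t_j}^\infty f\,ds-\gamma\delta\sum_{i\ge j}1_{\Omega_{t_i}}\Big].
$$

Outside $\Omega_{t_j}$ we have $V_j\ge\mathbb E_{t_j}V_{j+1}$. Where $\nu$ witnesses $\Omega_{t_j}$, we have $V_j\ge\mathbb E_{t_j}V_{j+\nu}$. Since $V_j=0$ for large $j$, backward induction gives $V_0\ge0$. Take expectations, average over $\theta$ and let $m\to\infty$ to obtain (20).

For bounded $\xi$, assertion (a) follows from the pathwise Lebesgue theorem, Fubini's theorem and conditional dominated convergence. For general $\xi$, put $f_j=|\xi|^21_{\{|\xi|>j\}}$. The bounded case gives

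$$
\limsup_{\epsilon\downarrow0}\epsilon^{-1}\|\xi-\xi(t)\|_\epsilon^2\le3f_j^*(t)+3f_j(t).
$$

By (20), the right-hand side tends to zero in measure as $j\to\infty$.

(b) The terms of the BSDE in (10) that contain $\mathbb E_t$ are $\mathcal F_t$-measurable. Deleting them changes $h$ by the solution of a linear ODE with $\mathcal F_t$-measurable data, and leaves $l$ unchanged. Let $\eta^t=(h,l)$ be the solution after this deletion.

Write the martingale representation of a square-integrable $\xi$ as $\xi=\mathbb E\xi+\int_0^T\nabla_s\xi\,dW$, and put $\mathcal T_s\xi=(\mathbb E_s\xi,\nabla_s\xi)$. Then $\mathbb E\int_0^T|\mathcal T_s\xi|^2ds\le(1+T)\mathbb E|\xi|^2$. By the stochastic Fubini theorem,

$$
\eta^t(s)=\int_s^T\mathcal T_s\big([a\ \ c](r,t)\,\eta^t(r)+k(r,t)u(r)\big)\,dr.
$$

Deterministic matrices commute with $\mathbb E_s$ and $\nabla_s$, so iteration gives

$$
\eta^t(s)=\sum_{j\ge1}\int_{s<r_1<\dots<r_j<T}U_j(r,t)\,\mathcal T_s\mathcal T_{r_1}\cdots\mathcal T_{r_{j-1}}u(r_j)\,dr.
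$$

Here $U_j$ is a product of $j$ deterministic block-diagonal matrices built from $[a\ \ c]$ and $k$. These factors are bounded by $K$. Since $P$ is uniformly continuous, they have a common modulus of continuity $\omega$ in $t$.

Let $\rho_j(s)$ be the integral of $|\mathcal T_s\cdots\mathcal T_{r_{j-1}}u(r_j)|$ over the same simplex. By the Cauchy–Schwarz inequality,

$$
\mathbb E\int_0^T\rho_j^2\,ds\le\frac{T^j(1+T)^j}{j!}\,\mathbb E\int_0^T|u|^2ds.
$$

The same bound with $\eta^t$ in place of $u$ shows that the remainder of the iteration tends to zero. Hence $\rho=\sum_jjK^{j-1}\rho_j$ belongs to $L^2[0,T]$, and

$$
|\eta^t(s)-\eta^\tau(s)|\le\omega(t-\tau)\rho(s),\qquad\tau\le t\le s.
$$

By (a), for almost every $t$, the process $\rho$ and all $\eta^\tau$ with rational $\tau<t$ have initial values at $t$. The last inequality shows that $\eta^\tau(t+)$ is Cauchy as $\tau\uparrow t$, and that its limit is an initial value of $\eta^t$. ∎
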